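# Learning Communities from Noisy Equilibria of Nonlinear Opinion Dynamics: Nearly Tight Sample Bounds under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many input-equilibrium pairs of a nonlinear opinion dynamics model are needed to detect communities. The network is a symmetric two-community stochastic block model with $n$ agents, expected degree $\Delta=\omega(\log n)$, and a fixed ratio of link probabilities. Inputs are independent standard Gaussian vectors, the agents' mean gain is below one, and equilibria are recorded with Gaussian noise of size $n^{-a}$, for any fixed $a\ge1$. It is shown that no algorithm beats random guessing with $o(\min\{\Delta,n/\Delta\}/\log^3n)$ pairs. A polynomial-time algorithm achieves almost exact recovery with $\omega(\min\{\Delta\log n,n/\Delta\})$ pairs. The hardest networks therefore have degree about $\sqrt n$ and need about $\sqrt n$ pairs. The pseudo-inverse algorithm of Xing, Bizyaeva, and Johansson misclassifies a constant fraction of agents, even with exact data, whenever the number of pairs is $\omega(n/\Delta)$ and $o(n)$.

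## I. Introduction

The links of a social network are often hidden, while the opinions that its members settle on can be recorded. Xing, Bizyaeva, and Johansson [1] asked whether such equilibria reveal communities when interactions saturate, as in the model of [2]. For two symmetric communities with positive influence, they proposed to collect $m$ equilibria under external inputs, estimate the adjacency matrix by a pseudo-inverse, and cluster an eigenvector. They tested this method with Gaussian inputs and $m$ between $0.1n$ and $n$, but gave no guarantee for it. Each pair requires a separate discussion among the agents, so it is natural to ask how far $m$ can be reduced by any method.

### A. Related Work

Detection limits for an observed stochastic block model (SBM) are surveyed in [3]. For hidden graphs, the papers [4]–[6] give guarantees for spectral methods under linear dynamics. Recovery from aggregated relational data and from neighborhood queries is studied in [7] and [8]. For saturating dynamics, [9] designs decentralized detection algorithms and [10] analyzes equilibria over graphons. We know of no earlier lower bound on the number of input-equilibrium pairs.

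Inverting the saturation gives one sparse regression problem for each row of the adjacency matrix. Thresholds for a single such problem are known [11], [12], and one measurement of sufficient precision can be enough [13]. These results do not settle the present question. Each edge enters two regressions, and a vanishing fraction of the edges can already reveal the communities.

Our lower bound uses a complex integral in the spirit of the enumeration of graphs by degree sequence [14], [15], written as a truncated Bargmann transform [16]. We estimate it by conditioning on a random set of variables, an idea from [17]–[19]. The algorithm combines two standard tools, correlation thresholding [11] and random sketching [20].

### B. Contributions

We work with the symmetric SBM and Gaussian inputs, under Assumptions 1 and 2 below. The main result is an impossibility theorem for all algorithms (Theorem 1). Even if the noise is an arbitrarily small fixed power of $n$, the accuracy tends to $1/2$ unless $m$ reaches $\min\{\Delta,n/\Delta\}$ up to logarithmic factors. For noise at most $1/n$, Algorithm 1 attains this bound up to logarithmic factors (Theorem 2). The algorithm of [1] does not achieve almost exact recovery in the range $n/\Delta\ll m\ll n$ (Proposition 1).

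Thus the sample complexity is not monotone in the degree. Below $\Delta\approx\sqrt n$, beating a random guess takes nearly as many pairs as learning every edge. Above it, denser networks need fewer pairs.

### C. Outline

Section II describes the models, and Section III states the problem. Section IV gives the results, and Section V concludes. Proofs are in the Appendix.

***Notation.*** The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Row $j$ of a matrix $X$ is $X_j$, viewed as a column vector. We write $z\cdot x=\sum_kz_kx_k$, without conjugation. Scalar functions act entrywise. Relative entropy is $\mathrm{KL}$, and $\mathbb I$ is an indicator. Constants $c,C>0$ depend only on the fixed parameters $d,u,\alpha,\lambda$. An event holds with high probability (w.h.p.) if its probability tends to one.

## II. Preliminaries

### A. Nonlinear Opinion Dynamics

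On an undirected graph with adjacency matrix $A=[a_{ij}]$, opinions follow

$$\dot{\mathbf x}=-d\mathbf x+uS(\alpha\mathbf x+\gamma A\mathbf x)+\mathbf b,\qquad S=\tanh. \tag{1}$$

The damping $d>0$, attention $u>0$, and self weight $\alpha\ge0$ are fixed. As in [1], $\gamma=\pm1/\Delta$, where $\Delta$ is the expected degree. Both signs are allowed.

Suppose that $\alpha u<d$. Let $w(s)$ solve $w-(\alpha u/d)S(w)=s$, and put $\phi(s)=(u/d)S(w(s))$. Then $\mathbf x$ is an equilibrium exactly when

$$\mathbf x=\mathbf b/d+\phi(\alpha\mathbf b/d+\mathbf h),\qquad \mathbf h:=\gamma A\mathbf x. \tag{2}$$

The function $\phi$ is odd and bounded, with bounded derivatives. Its derivative $\phi'=uS'(w)/(d-\alpha uS'(w))$ is positive, even, and decreasing in $|s|$. An isolated agent with input $b$ settles at $f(b):=b/d+\phi(\alpha b/d)$.

**Assumption 1.** It holds that $\alpha u<d$, and the mean gain $\kappa:=\mathbb E\,\phi'(\alpha b/d)$, with $b\sim N(0,1)$, is less than one.

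For positive influence, the bifurcation value in [1] is $\bar u_1=d/(\alpha+1)$. If $\alpha>0$, the assumption holds for all $u\le\bar u_1$, and by continuity slightly beyond. It also holds for the values $d=\alpha=1$, $u=0.51$ used in [1] with multiple equilibria. There $\phi'\le1.05$ everywhere and $\phi'(s)\le0.28$ for $|s|\ge1$.

### B. Stochastic Block Model

**Definition 1.** Let $n$ be even, and let the label vector $\sigma\in\{\pm1\}^n$ be uniform subject to $\sum_i\sigma_i=0$. In the symmetric SBM, each edge $\{i,j\}$, $i\ne j$, is present independently with probability $p_{ij}=p(1+\lambda\sigma_i\sigma_j)$. We set $p_{ii}=0$ and $\Delta=\sum_jp_{ij}=(1+o(1))np$.

**Assumption 2.** The number $\lambda\in(-1,1)\setminus\{0\}$ is fixed, and $\Delta=\omega(\log n)$.

The accuracy of an estimate $\hat\sigma\in\{\pm1\}^n$ is $\mathrm{Acc}=\frac12+|\sigma\cdot\hat\sigma|/(2n)$. An algorithm achieves *almost exact recovery* if $\mathrm{Acc}\to1$ in probability.

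## III. Problem Formulation

One graph is drawn from the symmetric SBM. The columns of $B\in\mathbb R^{n\times m}$ are independent standard Gaussian inputs, and the columns of $X$ are corresponding equilibria. These are unique w.h.p. by Lemma 1. The observer knows all model parameters and receives

$$B\quad\text{and}\quad\tilde X=X+\varepsilon W,$$

where $W$ is an independent standard Gaussian matrix.

**Problem.** Find the smallest $m$ for which the communities can be detected from $(B,\tilde X)$.

Some noise is needed for a lower bound to exist. An exact pair fits two graphs $A\ne A'$ only if $(A-A')\mathbf x=0$. This confines $\mathbf b$ to a smooth image of a proper subspace, which is a null set. So when $\varepsilon=0$, one pair determines the graph almost surely.

## IV. Detection Limits and Main Results

### A. Lower Bound for All Algorithms

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $0<\varepsilon\le1$. Let $L=\log^2n+\log(1/\varepsilon)$. If

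$$mL\log n=o\big(\min\{\Delta,n/\Delta\}\big), \tag{3}$$

then for every estimator based on $(B,\tilde X)$, $\mathrm{Acc}\to1/2$ in probability.

**Remark 1.** For $\varepsilon=n^{-a}$, condition (3) reads $m=o(\min\{\Delta,n/\Delta\}/\log^3n)$. The noise may be far smaller than the effect of one edge, which is of order $1/\Delta$. Each edge could then be read off if all the others were known. The proof must therefore show that the edges conceal one another.

*Proof Sketch:* The data can be simulated from $X$ and a slightly noisy copy $Y$ of $AX$. At a cost of $e^{o(n)}$ in probability, $X$ may be taken independent of $A$. We show that the density of $Y$ is then within a factor $e^{o(n)}$, in a truncated $L^2$ sense, of a Gaussian density that does not involve $\sigma$. This $L^2$ norm is a partition function with one vector in $\mathbb C^m$ for each agent. Revealing these vectors in random order reduces it to a variational problem for one agent. Details are in Appendix B.

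### B. Detection with Nearly Optimal Sample Size

The following algorithm starts from the fixed point equation, as in [1].

**Algorithm 1.**

1. Compute $\hat Y=\gamma^{-1}\big(S^{-1}((d\tilde X-B)/u)-\alpha\tilde X\big)$. If this is undefined, output arbitrary labels.
2. If $\Delta\le\sqrt{n/\log n}$, let $M_{ij}=\mathbb I\{[\hat YB^{\mathsf T}]_{ij}>m/(2d)\}$ for $i\neq j$, and $M_{ii}=0$. Otherwise let $M=\hat Y$.
3. Output the signs of the top left singular vector of $\Pi M$, where $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/n$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $0\le\varepsilon\le1/n$, and $m\le n$. Algorithm 1 achieves almost exact recovery in both of the following cases.

(i) $\Delta\le\sqrt{n/\log n}$ and $m\ge C\Delta\log n$, for a large enough constant $C$. In this case $M=A$ w.h.p.

(ii) $\Delta>\sqrt{n/\log n}$ and $m=\omega(n/\Delta)$.

The pseudo-inverse algorithm [1, Algorithm 2] instead symmetrizes $\hat YX^\dagger$ and applies $2$-means to the eigenvector of the second largest eigenvalue.

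**Proposition 1.** Suppose that Assumptions 1 and 2 hold, $\varepsilon=0$, $m=\omega(n/\Delta)$, and $m=o(n)$. Then the pseudo-inverse algorithm has $\mathrm{Acc}\le1-c$ w.h.p.

**Remark 2.** The loss comes from symmetrization, which places half of the eigenvector's squared norm in the column space of $X$. With constant link probabilities, Algorithm 1 succeeds for every $m\to\infty$, while the pseudo-inverse algorithm fails for every such $m=o(n)$.

## V. Conclusion

Under Assumptions 1 and 2, with Gaussian inputs and noise $n^{-a}$, $a\ge1$, community detection takes $\min\{\Delta,n/\Delta\}$ input-equilibrium pairs up to logarithmic factors. The logarithmic gap remains open. The lower bound does not cover designed or adaptive inputs, or mean gain above one.

## Appendix

We use standard concentration and net bounds from [21], and the following Gaussian facts [21], [22]. Let $\mathbf b$ be standard Gaussian, $F$ an $\ell$-Lipschitz function, and $V$ a Lipschitz vector field. With $\delta V:=\mathbf b\cdot V-\operatorname{div}V$,

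$$\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2\ell^2/2},\qquad \operatorname{Var}F\le\mathbb E\|\nabla F\|^2, \tag{4}$$

$$\mathbb E[F\,\delta V]=\mathbb E[\nabla F\cdot V],\qquad \mathbb E(\delta V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2. \tag{5}$$

The variance bound also holds for products of Lipschitz functions.

W.h.p. all degrees are within $10\sqrt{\Delta\log n}$ of $\Delta$. Whenever we condition on $(\sigma,A)$, we assume this, and all estimates are uniform over such pairs.

### A. The Equilibrium Map

**Lemma 1.** Fix $A$. There are an open set $\Omega$ with $\mathbb P\{\mathbf b\notin\Omega\}\le n^{-20}$ and an odd $C$-Lipschitz map $\mathbf x:\mathbb R^n\to\mathbb R^n$ with the following properties.

(a) On $\Omega$, $\mathbf x(\mathbf b)$ is the only equilibrium, $\|\mathbf x\|_\infty\le C\sqrt{\log n}$, and
$$\|\mathbf h\|_\infty+\|\mathbf x-f(\mathbf b)\|_\infty\le C\sqrt{\log n/\Delta}.$$

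(b) On $\Omega$, the Jacobian $J$ of $\mathbf x$ satisfies $J=D+\gamma GAJ$, where $G=\operatorname{diag}\phi'(\alpha\mathbf b/d+\mathbf h)$ and $D=(I+\alpha G)/d$. Both $J$ and $J^{-1}$ have $\ell^1$, $\ell^2$, and $\ell^\infty$ operator norms at most $C$.

(c) $\mathbb E(\mathbf w\cdot\mathbf x)^2\ge c\|\mathbf w\|^2$ for all $\mathbf w$.

*Proof:* Put $\mathbf s=\alpha\mathbf b/d$ and $t_0=1+4u/d$, and fix $\kappa_1\in(\kappa,1)$. Let $\Omega$ be the symmetric set on which $\|\mathbf b\|_\infty<C\sqrt{\log n}$, $\|\gamma Af(\mathbf b)\|_\infty<C\sqrt{\log n/\Delta}$, and

$$\Delta^{-1}\sum_ja_{ij}\phi'(s_j+t)<\kappa_1\quad\text{for all }i\text{ and }|t|\le t_0. \tag{6}$$

Since $\phi'$ is even and unimodal, $\mathbb E\phi'(s_j+t)\le\kappa$. Hoeffding's inequality, with a fixed fine grid of $t$, gives the probability bound.

An equilibrium exists by Brouwer's theorem applied to (2). On $\Omega$, any equilibrium has $H:=\|\mathbf h\|_\infty\le t_0$, because $|\phi|\le u/d$. Monotonicity of $\phi$ and (6) give $H\le\|\gamma Af(\mathbf b)\|_\infty+\kappa_1H$. This proves the bounds in (a).

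For equilibria $\mathbf x,\mathbf x'$ with inputs $\mathbf b,\mathbf b'\in\Omega$, the mean value theorem gives

$$\mathbf x-\mathbf x'=D'(\mathbf b-\mathbf b')+R(\mathbf x-\mathbf x'),\qquad R=\gamma G'A.$$

Here $D',G'$ are bounded diagonal matrices and $0\le G'_{jj}\le\phi'(s_j)+o(1)$. By (6), $R$ has $\ell^1$ operator norm at most $\kappa_1+o(1)$. Hence $(I-R)^{-1}$ is bounded on $\ell^1$. It equals $I+G'(I-R^{\mathsf T})^{-1}\gamma A$, so it is also bounded on $\ell^\infty$, and therefore on $\ell^2$.

This proves uniqueness and the Lipschitz bound on $\Omega$. Implicit differentiation and the same estimate give (b). Extend $\mathbf x$ by Kirszbraun's theorem and take the odd part.

For (c), let $\|\mathbf w\|=1$, $K=\alpha I+\gamma A$, and $V=d\mathbf w-u\operatorname{diag}(S'(K\mathbf x))K\mathbf w$. Then $\|V\|+\|\nabla V\|_F\le C$, and $JV=\mathbf w$ on $\Omega$. By (5), $\mathbb E[(\mathbf w\cdot\mathbf x)\delta V]=1+o(1)$ and $\mathbb E(\delta V)^2\le C$. Apply the Cauchy–Schwarz inequality. ∎

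From now on, $X$ is defined by applying this map to the columns of $B$. Since $m\le n$, this changes the data with probability at most $n^{-19}$. Given $A$, the columns of $X$ are i.i.d. and symmetric. By (4), $\mathbf w\cdot\mathbf x$ is sub-Gaussian with parameter $C\|\mathbf w\|$. A net argument gives $\|X\|\le C\sqrt n$ with probability at least $1-e^{-n}$.

**Lemma 2.** Let $\nu$ be the law of $f(b)$, $b\sim N(0,1)$. For every Borel set $\mathcal E$,

$$\mathbb P\{X\in\mathcal E\mid A\}\le o(1)+e^{Cnm\log n/\Delta}\,\nu^{\otimes nm}(\mathcal E).$$

*Proof:* Let $T(\mathbf b)=f^{-1}(\mathbf x(\mathbf b))$ and $V=T-\mathbf b$. On $\Omega$, the map $T$ is injective, since an equilibrium determines its input. There $\nabla T=\operatorname{diag}(f'(T))^{-1}J$, with $D_{ii}=f'(T_i)+O(\|\mathbf h\|_\infty)$ and $\|\gamma GAJ\|_F^2\le Cn/\Delta$. Hence

$$\|V\|^2+\|\nabla V\|_F^2\le Cn\log n/\Delta$$

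on $\Omega$, and also in expectation.

On $\Omega$, the eigenvalues $1+t$ of $\nabla T$ are bounded and bounded away from zero. Thus $-\log|1+t|\le-\operatorname{Re}t+C|t|^2$. Schur's inequality gives $\sum|t|^2\le\|\nabla V\|_F^2$. The log density ratio in the change of variables $\mathbf b\mapsto T$ is therefore

$$\mathbf b\cdot V+\tfrac12\|V\|^2-\log|\det\nabla T|\le\delta V+Cn\log n/\Delta.$$

Sum over the $m$ columns. By (5) and Chebyshev's inequality, the sum of the terms $\delta V$ is at most $nm\log n/\Delta$ w.h.p. Changing variables on this event proves the claim. ∎

### B. Proof of Theorem 1

Set

$$\tau=\varepsilon/n^3,\qquad\Theta=n/\tau,\qquad\rho=C_0\sqrt{mL/\Delta},$$

where $C_0$ is a large constant. Condition (3) implies

$$\rho^2\log n\to0,\qquad\Delta^2\rho^2\log n=o(n),\qquad mp\to0,\qquad m^2+mL=o(n). \tag{7}$$

**Step 1: Reduction to a second moment.** Let $Y=AX+\tau Z$, where $Z$ is an independent standard Gaussian matrix. We first simulate the data from $(X,Y)$. Put $B'=dX-uS(\alpha X+\gamma Y)$. W.h.p. this equals

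$$B+u\big[S(KX)-S(KX+\gamma\tau Z)\big],\qquad K=\alpha I+\gamma A.$$

Fix $(\sigma,A,Z)$ with all entries of $Z$ at most $\log n$ in absolute value. As a function of $B$, the added term has entries and Lipschitz constant $O(\tau\log n)$. Since $nm\tau\log n\to0$, a change of variables shows that the laws of $B'$ and $B$ differ by $o(1)$ in total variation. Moreover, $\|X(B)-X(B')\|_F=o(\varepsilon)$ w.h.p. So $(\sigma,B',X+\varepsilon W)$ is within total variation $o(1)$ of $(\sigma,B,\tilde X)$.

It thus suffices to consider estimators based on $(X,Y)$. We rescale $X$ and $Y$ so that $\nu$ has variance one. This changes $\tau$ by a constant factor.

Let $q(\cdot\mid\sigma,X)$ be the density of $A'X+\tau Z$, where $A'$ is a fresh SBM graph with labels $\sigma$. Let $g$ be the density of $N(0,\Delta I_{nm})$.

**Lemma 3.** There is a set $\mathcal T$ that contains $(\sigma,X,Y)$ w.h.p. and satisfies

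$$\sup_{\sigma,X}\int\mathbb I_{\mathcal T}\,\frac{q(Y\mid\sigma,X)^2}{g(Y)}\,dY\le e^{o(n)}.$$

This lemma implies the theorem. Fix $t>0$, and let $\mathcal S=\{\mathrm{Acc}\ge1/2+t\}$. Define two laws $\mathbb P_0$ and $\mathbb Q$. Under both, $X\sim\nu^{\otimes nm}$ is independent of $\sigma$. Given these, $Y$ has density $q$ under $\mathbb P_0$ and $g$ under $\mathbb Q$.

Under $\mathbb Q$ the data are independent of $\sigma$, so $\mathbb Q(\mathcal S)\le2e^{-ct^2n}$. Apply Lemma 2 conditionally on $\sigma,A,Z$ and the estimator's randomness, and then the Cauchy–Schwarz inequality:

$$\mathbb P(\mathcal S)\le o(1)+e^{o(n)}\mathbb P_0(\mathcal S\cap\mathcal T)\le o(1)+e^{o(n)}\mathbb Q(\mathcal S)^{1/2}\to0.$$

The remaining steps prove Lemma 3. Probabilities over $X$ refer to its true law given $(\sigma,A)$.

**Step 2: Typical data.** Let $\mathcal X$ be the event that the following hold.

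- (X1) For each community $\mathcal C$, $\|\frac2n\sum_{j\in\mathcal C}X_jX_j^{\mathsf T}-I\|\le0.01$.
- (X2) For every $\theta\in\mathbb R^m$ with $\|\theta\|\le2\Theta$, at least $cn$ agents $j$ satisfy $1-\cos(\theta\cdot X_j)\ge c\min\{1,\|\theta\|^2\}$.
- (X3) $\|\sum_jp_{ij}X_j\|\le\Delta\rho$ for all $i$.

This event holds w.h.p. Each coordinate in (X3) is sub-Gaussian with parameter $Cp\sqrt n\le C\sqrt\Delta$. For (X1) and (X2), by Lemma 2 it is enough to bound the failure probability under $\nu^{\otimes nm}$ by $e^{-cn}$. For (X1), this is the usual covariance bound.

For (X2), $\nu$ has a density, so its characteristic function is at most $\exp(-c\min\{1,t^2\})$ in modulus. Hence $1-\cos(\theta\cdot X_j)$ has mean at least $c\min\{1,\|\theta\|^2\}$. Its second moment is at most $C\min\{1,\|\theta\|^4\}$. The Paley–Zygmund and Chernoff inequalities give failure probability $e^{-cn}$ for each fixed $\theta$.

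Take a union bound over an $n^{-4}$-net of $\{1/n\le\|\theta\|\le2\Theta\}$, which has $e^{O(mL)}=e^{o(n)}$ points. Under (X1), $\|X_j\|\le\sqrt n$, so the bound extends from the net. It extends to smaller $\theta$ by scaling, since $1-\cos t\asymp t^2$ near zero.

For $\eta\in\mathbb R^{n\times m}$, write $\xi_{ij}=\eta_i\cdot X_j$. With $\zeta_n\to0$ sufficiently slowly, let

$$\mathcal H=\Big\{\eta:\ \max_{i,j}|\xi_{ij}|\le\rho,\quad\Big|\sum_{i<j}p_{ij}\xi_{ij}\xi_{ji}\Big|\le\zeta_nn\Big\}.$$

Call $Y$ *good* if $\eta\sim N(Y/(2\Delta),I/(4\Delta))$ lies in $\mathcal H$ with probability at least $1/2$. We claim that the true $Y$ is good w.h.p. By Markov's inequality, it suffices to show that $\eta=AX/(2\Delta)+Z'$ lies in $\mathcal H$ w.h.p., where $Z'$ has independent centered Gaussian entries of variance at most $1/\Delta$.

For one column $\mathbf x$ and all $i,j$,

$$|\mathbb E[(A\mathbf x)_ix_j]|\le C\sqrt{\log n}. \tag{8}$$

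To see this, split $x_j$ into $f(b_j)$ and $x_j-f(b_j)$, before rescaling. The second part contributes at most $C\sqrt\Delta\sqrt{\log n/\Delta}$ by Lemma 1(a). The first contributes $O(1)$, by the variance bound in (4) in the variable $b_j$, since $|[AJ]_{ij}|\le C$ on $\Omega$.

The product in (8) has sub-exponential norm $O(\sqrt\Delta)$, and $\|X_j\|\le C\sqrt{m\log n}$ for all $j$ w.h.p. Bernstein's inequality and the Gaussian tail bound now give $\max|\xi_{ij}|\le C\sqrt{m/\Delta}\,\log n\le\rho$ w.h.p.

On this event, the formula for $p_{ij}$ gives

$$\Big|\sum_{i<j}p_{ij}\xi_{ij}\xi_{ji}\Big|\le p\sum_{\Sigma\in\{I,\operatorname{diag}\sigma\}}\|X^{\mathsf T}\Sigma\eta\|_F^2+pn\rho^2.$$

Off-diagonal entries of $X^{\mathsf T}\Sigma AX$ have second moment $O(n\Delta)$, by independence of the columns. Diagonal entries have mean $O(n\sqrt{\log n})$ by (8). By (4), their variance is at most $C\mathbb E(\|A\mathbf x\|^2+\|A\Sigma\mathbf x\|^2)=O(n\Delta)$. Also $\mathbb E\|X^{\mathsf T}\Sigma Z'\|_F^2\le Cnm^2/\Delta$. The right side therefore has expectation $O(m^2+nm\log n/\Delta+\Delta\rho^2)=o(n)$. The claim follows.

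**Step 3: A partition function.** Fix $(\sigma,X)$ satisfying $\mathcal X$. For $z=\eta+\mathrm i\theta\in\mathbb C^m$, define

$$\beta(dz)=(\Delta/\pi)^me^{-2\Delta\|\eta\|^2}d\eta\,d\theta,\qquad\mathcal D=\{z:\max_j|\eta\cdot X_j|\le\rho,\ \|\theta\|\le\Theta\}.$$

By (X1), $\|\eta\|\le2\rho$ on $\mathcal D$. Also $\beta(\mathcal D)\le e^{CmL}\le e^{\Delta\rho^2}$.

Completing the square shows that, for good $Y$,

$$1/g(Y)\le2(2\Delta)^{nm}\int_{\mathcal H}e^{2\eta\cdot Y-2\Delta\|\eta\|_F^2}\,d\eta.$$

Multiply by $q^2$, integrate over $Y$, and apply Parseval's identity to $qe^{\eta\cdot Y}$. With $z_i=\eta_i+\mathrm i\theta_i$ and $\Phi_{ij}=e^{z_i\cdot X_j}$, this gives

$$\int_{\rm good}\frac{q^2}g\le2\int_{\eta\in\mathcal H}e^{\tau^2(\|\eta\|_F^2-\|\theta\|_F^2)}\prod_{i<j}|1+p_{ij}(\Phi_{ij}\Phi_{ji}-1)|^2\,d\beta^{\otimes n}. \tag{9}$$

Here $e^{\tau^2\|\eta\|_F^2}\le2$. Put

$$H_0=2\sum_{i<j}p_{ij}\operatorname{Re}(\Phi_{ij}\Phi_{ji}-1),\qquad\Psi=\sum_{i<j}p_{ij}|\Phi_{ij}\Phi_{ji}-1|^2.$$

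The product in (9) is at most $e^{H_0+2p\Psi}$. The identity $2\operatorname{Re}(w-1)=|w|^2-1-|w-1|^2$ and (X3) give

$$H_0\le Cn\Delta\rho^2-\Psi \tag{10}$$

whenever all $|\xi_{ij}|\le\rho$.

By (10), the region where some $\|\theta_i\|>\Theta$ contributes at most $\exp(Cn\Delta\rho^2-cn^2)\le1$ to (9). So does the part of $\mathcal D^n$ where $\Psi>C'n\Delta\rho^2$, in the sense that its contribution is at most one for large $C'$. On the rest, $2p\Psi=O(\Delta^2\rho^2)=o(n)$. Using the second condition in $\mathcal H$, we obtain

$$\int_{\rm good}\frac{q^2}g\le2+e^{o(n)}\mathcal Z,\qquad\mathcal Z:=\int_{\mathcal D^n}\exp\Big(\sum_{i<j}p_{ij}U_{ij}\Big)d\beta^{\otimes n}, \tag{11}$$

where

$$U_{ij}=2\operatorname{Re}(\Phi_{ij}\Phi_{ji})-2-\tfrac25\xi_{ij}\xi_{ji}.$$

The last term supplies the slack needed in Step 5.

Note that $\mathcal Z$ depends only on $(\sigma,X)$. We will prove

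$$\mathbb E[\mathbb I_{\mathcal X}(\log\mathcal Z)_+]=o(n). \tag{12}$$

Lemma 3 then follows from Markov's inequality. Take $\mathcal T$ to be the set where $\mathcal X$ holds, $Y$ is good, and $\log\mathcal Z$ is below a suitable $o(n)$ bound.

**Step 4: Reduction to one agent.** For a probability measure $\mu$ on $\mathcal D$, let $\mathsf H(\mu)=-\mathbb E_\mu\log(d\mu/d\beta)$, so that $\mathsf H(\mu)\le\Delta\rho^2$. For $x\in\{X_1,\dots,X_n\}$, define

$$\psi=\mathbb E_\mu e^{z\cdot x},\quad a=\mathbb E_\mu\,\eta\cdot x,\quad r=|\psi|-1-a,\quad v=\mathbb E_\mu|e^{z\cdot x}-\psi|^2,$$

$$\mathcal U(\mu,x)=|\psi|^2-1-\tfrac15a^2+\tfrac12r^2.$$

For an agent $i$ and a set $\mathcal P\not\ni i$ of size $k$, put $w_j=\frac{n-1}{n-k-1}p_{ij}\mathbb I\{j\notin\mathcal P\}$ and

$$\mathcal F(\mu)=\mathsf H(\mu)+\sum_jw_j\,\mathcal U(\mu,X_j),\qquad\mathcal V(\mu)=\sum_jw_jv(\mu,X_j).$$

**Lemma 4.** Let $(\mathcal P,i)$ be uniformly random, with $|\mathcal P|=k\le k_0:=\lfloor n/\log n\rfloor$. Uniformly in $k$,

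$$\mathbb E\Big[\mathbb I_{\mathcal X}\sup_{\mu,\ 0\le t\le1/3}\big(\mathcal F(\mu)+t\mathcal V(\mu)-Ct\Delta\rho^2\big)_+\Big]=o(1).$$

We now deduce (12), and prove the lemma in Step 5.

Draw $(z_1,\dots,z_n)$ from the probability measure proportional to the integrand of $\mathcal Z$. Independently, order the agents uniformly at random. Let $\mathcal P$ be the first $k$ agents, and let $i,j$ be the next two. Write $\mu_i$ for the law of $z_i$ given $z_{\mathcal P}$. Write $I_{ij}$ for the mutual information of $z_i$ and $z_j$ given the value of $z_{\mathcal P}$.

Let $\mathcal E=\mathcal X\cap\{\mathcal Z>1\}$, and let $\mathbb E'[\cdot]=\mathbb E[\mathbb I_{\mathcal E}\,\cdot]$ average over $X$, $z$, and the order. Define

$$d_k=\mathbb E'\Big[\mathsf H(\mu_i)+\frac1n\sum_{l<l'}p_{ll'}U_{ll'}\Big].$$

The chain rule for entropy and the symmetry of the order give

$$\mathbb E[\mathbb I_{\mathcal X}(\log\mathcal Z)_+]=\sum_{k=0}^{n-1}d_k,\qquad d_k-d_{k+1}=\mathbb E'I_{ij}\ge0. \tag{13}$$

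Also $d_k\le C\Delta\rho^2$, by (10).

Let the subscript $1$ refer to $(\mu_i,X_j)$, and $2$ to $(\mu_j,X_i)$. Apply $(s+t)^2\ge s^2/5-t^2/4$ to $|\psi_1|-|\psi_2|=(a_1-a_2)+(r_1-r_2)$. This yields

$$2|\psi_1||\psi_2|-2-\tfrac25a_1a_2\le\mathcal U_1+\mathcal U_2. \tag{14}$$

For functions $F_1(z_i)$ and $F_2(z_j)$, the Cauchy–Schwarz and Pinsker inequalities give, conditionally on $z_{\mathcal P}$,

$$|\mathbb EF_1F_2-\mathbb EF_1\,\mathbb EF_2|\le C\|F_2\|_\infty\sqrt{I_{ij}\operatorname{Var}F_1}.$$

Use this for $(\Phi_{ij},\Phi_{ji})$ and $(\xi_{ij},\xi_{ji})$. Together with (14), it shows that for every $t>0$,

$$\mathbb E[U_{ij}\mid z_{\mathcal P}]\le\mathcal U_1+\mathcal U_2+t(v_1+\rho^2)+CI_{ij}/t.$$

The second term in $d_k$ equals $\frac{n-1}2\mathbb E'[p_{ij}U_{ij}]$. The terms $\mathcal U_1$ and $\mathcal U_2$ contribute equally, and averaging over $j$ produces the weights $w_j$. Lemma 4 and (13) thus give a constant $C_1$ and a positive sequence $\delta_n\to0$ such that

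$$d_k\le\delta_n+C_1t\Delta\rho^2+C_1\Delta(d_k-d_{k+1})/t$$

for $k\le k_0$ and $0<t\le1/3$. Enlarge $C_1$ so that $d_k\le C_1\Delta\rho^2$.

Put $e_k=d_k-\delta_n$. If $e_k>0$, the choice $t=e_k/(3C_1\Delta\rho^2)$ gives

$$e_k^2\le C\Delta^2\rho^2(e_k-e_{k+1}).$$

As long as $e_{k+1}>0$, it follows that $1/e_{k+1}-1/e_k\ge1/(C\Delta^2\rho^2)$. Hence $e_k\le C\Delta^2\rho^2/k$ for $1\le k\le k_0$. Since $e_k$ is nonincreasing,

$$\sum_kd_k\le n\delta_n+C\Delta^2\rho^2(\log n+n/k_0)=o(n)$$

by (7). This proves (12).

**Step 5: Proof of Lemma 4.** Hoeffding's inequality for sampling without replacement, and the sub-Gaussian bound used for (X3), show that

$$\Big|\sum_jw_j-\Delta\Big|\le C\sqrt\Delta,\qquad\Big\|\sum_jw_jX_j\Big\|\le\Delta\rho \tag{15}$$

except with probability $O(n^{-2})$. The supremum in the lemma is always $O(\Delta)$, so the exceptional event contributes $o(1)$. Fix $(\mathcal P,i)$ satisfying the first bound. In parts (a)–(c), assume also $\mathcal X$ and the second bound.

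*(a) A rough bound.* Since $|\eta\cdot x|\le\rho$, we have $|\psi|^2=(1+a)^2-v+O(\rho^2)$ and $v\le1+O(\rho)$. Hence $|r|\le(v+C\rho^2)/(1-\rho)$ and $r^2\le\frac43v+C\rho^2$. It follows that $\mathcal U\le2a-v/3+C\rho^2$. By (15),

$$\mathcal F+\mathcal V/3\le C\Delta\rho^2. \tag{16}$$

Now $\mathcal F+t\mathcal V=(1-3t)\mathcal F+3t(\mathcal F+\mathcal V/3)$. So it remains to show that $(\sup_\mu\mathcal F)_+$, restricted to the events just assumed, has expectation $o(1)$.

*(b) Removing distant frequencies.* Suppose that $\mathcal F(\mu)\ge0$, and let $z,z'$ be independent with law $\mu$. Then

$$v\ge e^{-2\rho}\,\mathbb E[1-\cos((\theta-\theta')\cdot x)].$$

All but $o(n)$ of the weights are at least $cp$. So (16) and (X2) give $\mathbb E\min\{1,\|\theta-\theta'\|^2\}\le C\rho^2$.

Fix a small constant $r_0$, to be chosen in (d). Let $\theta^0$ minimize $\mathbb E\min\{r_0^2,\|\theta-\theta^0\|^2\}$; we may take $\|\theta^0\|\le\Theta$. Translating $\theta$ does not change $\mathcal F$, so we may assume that $\theta^0=0$ and $\|\theta\|\le2\Theta$.

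Write $\mu=(1-\chi)\mu_0+\chi\mu_1$, where $\mu_0$ and $\mu_1$ are conditioned on $\|\theta\|\le r_0$ and on its complement. Subscripts $0,1$ now refer to these measures. We have $\chi=O(\rho^2)$. Also $\mathbb E_{\mu_0}\theta=0$, since otherwise moving $\theta^0$ to this mean would lower the minimum.

Put $R=\psi-1-a$. Then $|r|\le|R|\le3$ and $|a+R|^2\le\frac{11}{10}a^2+11|R|^2$. Therefore

$$\mathcal U\le2\operatorname{Re}(\psi-1)+\tfrac9{10}a^2+12|R|^2.$$

The terms of the mixture satisfy

$$a^2\le(1-\chi)a_0^2+\chi\rho^2,\qquad|R|^2\le2(1-\chi)|R_0|^2+18\chi^2,$$

$$\mathsf H(\mu)\le(1-\chi)\mathsf H(\mu_0)+\chi\Delta\rho^2+o(1).$$

By (X2), $\sum_j2w_j\operatorname{Re}(\psi_1(X_j)-1)\le C\Delta\rho-c\Delta r_0^2$. The terms carrying a factor $\chi$ thus sum to at most $\chi\Delta(o(1)-cr_0^2)\le0$. Hence $\mathcal F(\mu)\le(\mathcal F_0)_++o(1)$, where

$$\mathcal F_0=\mathsf H(\mu_0)+\sum_jw_j\big[2\operatorname{Re}(\psi_0-1)+\tfrac9{10}a_0^2+24|R_0|^2\big](X_j).$$

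*(c) Comparison with a Gaussian.* Let $\beta_*$ be the probability measure with density $(\Delta/\pi)^me^{-\Delta\|z\|^2}$, and put $\mathsf D=\mathrm{KL}(\mu_0\|\beta_*)$. Then

$$\mathsf H(\mu_0)=-\mathsf D-\Delta\operatorname{Re}\mathbb E_{\mu_0}z\cdot z,\qquad\mathsf D\ge\Delta\|\mathbb E_{\mu_0}\eta\|^2.$$

By (X1), $\frac9{10}\sum_jw_ja_0(X_j)^2\le\frac{19}{20}\mathsf D$.

Let $\mathcal R(t)=e^t-1-t$. Since $\mathbb E_{\mu_0}\theta=0$, we have $R_0=\mathbb E_{\mu_0}\mathcal R(z\cdot x)$. Thus $\mathcal F_0\le-\mathsf D/20+\mathbb E_{\mu_0\otimes\mu_0}\Gamma$, where

$$\Gamma(z,z')=\operatorname{Re}\Big\{\sum_jw_j\big[2(e^{z\cdot X_j}-1)+24\mathcal R(z\cdot X_j)\mathcal R(\bar z'\cdot X_j)\big]-\Delta\,z\cdot z\Big\}.$$

Let $\mathcal N$ be the set of pairs $(z,z')$ with $\|\eta\|,\|\eta'\|\le2\rho$ and $\|\theta\|,\|\theta'\|\le r_0$. The measure $\mu_0\otimes\mu_0$ is supported on $\mathcal N\cap\mathcal D^2$. The Donsker–Varadhan inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^F$ gives

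$$(\mathcal F_0)_+\le\tfrac1{40}\log\int\exp\big(40|\Gamma|\,\mathbb I_{\mathcal N\cap\mathcal D^2}\big)\,d\beta_*^{\otimes2}. \tag{17}$$

The right side does not depend on $\mu$.

*(d) Averaging over $X$.* We now use the law of $X$ given $(\sigma,A)$, without conditioning on $\mathcal X$. Fix $(z,z')\in\mathcal N$, write $y=\bar z'$, and put

$$\Lambda=|z\cdot z|^2+|y\cdot y|^2+|z\cdot y|^2+\|z\|_4^4+\|y\|_4^4.$$

The coordinates of $X_j$ are i.i.d., symmetric, and sub-Gaussian. By Lemma 1(a), their variance is $s_j^2=1+O(\sqrt{\log n/\Delta})$. Their log moment generating function is therefore $s_j^2t^2/2+O(|t|^4)$ for small complex $t$.

Consequently $M_j(z):=\mathbb Ee^{z\cdot X_j}$ satisfies

$$M_j(z)=1+\tfrac12s_j^2\,z\cdot z+O(\Lambda),\qquad y\cdot\nabla M_j(z)=s_j^2\,y\cdot z+O(\Lambda).$$

The same expansions hold with $z$ and $y$ exchanged, and the first holds at $z+y$. The constants do not depend on $r_0$, once it is small. The mean of $\mathcal R(z\cdot X_j)\mathcal R(y\cdot X_j)$ is

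$$M_j(z+y)-M_j(z)-M_j(y)+1-y\cdot\nabla M_j(z)-z\cdot\nabla M_j(y)+s_j^2\,z\cdot y.$$

Its quadratic terms cancel, leaving $O(\Lambda)$. By the first bound in (15),

$$|\mathbb E\Gamma|\le C\Delta\Lambda+C\sqrt{\Delta\log n}\,|z\cdot z|.$$

Consider the convex set of matrices with $\|X\|\le C\sqrt n$ and $|\eta\cdot X_j|,|\eta'\cdot X_j|\le1$ for all $j$. It has probability at least $1-n^{-20}$, since $\rho^2\log n\to0$. It contains $X$ whenever $\mathcal X$ holds and $z,z'\in\mathcal D$. On this set,

$$\|\nabla_{X_j}\Gamma\|\le Cp(\|z\|+\|y\|)(1+|z\cdot X_j|+|y\cdot X_j|),$$

so $\Gamma$ has Lipschitz constant $C\sqrt{p\Delta}(\|z\|+\|y\|)$ in $X$.

Let $\tilde\Gamma$ be an extension to all $X$ with the same Lipschitz constant. Both $\Gamma$ and $\tilde\Gamma$ have second moment $O(n^6)$, so their means differ by $o(1)$. Since $X$ is a $C$-Lipschitz function of $B$, (4) yields

$$\mathbb E|\tilde\Gamma|\le C(\Upsilon+\sqrt\Upsilon)+o(1),\qquad\mathbb Ee^{80|\tilde\Gamma|}\le3e^{C\Upsilon}, \tag{18}$$

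where

$$\Upsilon=\Delta\Lambda+\sqrt{\Delta\log n}\,|z\cdot z|+p\Delta(\|z\|^2+\|y\|^2).$$

Under $\beta_*^{\otimes2}$, the mean of $\Upsilon$ is $O(m/\Delta+\sqrt{m\log n/\Delta}+mp)=o(1)$. We claim that $e^{C\Upsilon\mathbb I_{\mathcal N}}$ has bounded mean if $r_0$ is small. By Hölder's inequality, the terms can be treated separately.

- Each of $\Delta|z\cdot z|$, $\Delta|y\cdot y|$, and $\Delta|z\cdot y|$ exceeds $t$ with probability at most $4e^{-c\min\{t^2/m,t\}}$, by Bernstein's inequality. On $\mathcal N$, each takes values $t\le2r_0^2\Delta$. For these values and large $n$, $t^2/\Delta\le2r_0^2\min\{t^2/m,t\}$. This handles the first three terms of $\Delta\Lambda$.
- The same tail bound handles $\sqrt{\Delta\log n}\,|z\cdot z|$, since $m\log n/\Delta\to0$.
- For each coordinate, $\exp(C\Delta|z_k|^4\mathbb I\{|z_k|^2\le2r_0^2\})$ has mean $1+O(1/\Delta)$. The product of these $m$ means is bounded, and likewise for $y$.
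- The mean of $e^{Cp\Delta\|z\|^2}$ is $(1-Cp)^{-m}\to1$, and likewise for $y$.

By (18), $|\tilde\Gamma|\mathbb I_{\mathcal N}$ tends to zero in probability jointly over $(X,z,z')$, and $e^{40|\tilde\Gamma|\mathbb I_{\mathcal N}}$ is bounded in $L^2$. The mean of the latter therefore tends to one. By Jensen's inequality, the right side of (17), restricted to $\mathcal X$, has expectation $o(1)$. This proves Lemma 4, and with it Theorem 1. ∎

### C. Proof of Theorem 2

By Lemma 1(a), w.h.p. every argument of $S$ at the equilibria is $O(\sqrt{\log n})$, so $1/S'=n^{o(1)}$ near these values. Hence $\hat Y$ is defined w.h.p., and all entries of $\hat Y-AX$ are at most $\Delta n^{-1+o(1)}$ in absolute value.

By [23, Theorem 5.2], a graph with independent edges of probability $O(\Delta/n)$, where $\Delta\ge\log n$, satisfies $\|A-\mathbb EA\|\le C\sqrt\Delta$ w.h.p. Applying this given $\sigma$, we have in spectral norm

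$$A=p\mathbf 1\mathbf 1^{\mathsf T}+p\lambda\sigma\sigma^{\mathsf T}+O(\sqrt\Delta). \tag{19}$$

*Proof of (i).* W.h.p. any two agents have $O(\log n)$ common neighbors. Fix such a graph and $i\ne j$. On $\Omega$, Lemma 1(b) gives $|J_{ij}|\le C/\Delta$ and

$$[AJ]_{ij}=a_{ij}D_{jj}+\sum_l[\gamma AGA]_{il}J_{lj}=a_{ij}D_{jj}+O(\log n/\Delta).$$

By (5), $\mathbb E[(A\mathbf x)_ib_j]=\mathbb E[AJ]_{ij}$. This is $o(1)$ if $a_{ij}=0$, and at least $1/d-o(1)$ otherwise.

The product $(A\mathbf x)_ib_j$ has sub-exponential norm $O(\sqrt\Delta)$. Its sample mean therefore deviates by $1/(4d)$ with probability at most $2e^{-cm/\Delta}$. Replacing $AX$ by $\hat Y$ changes the sample mean by $o(1)$. A union bound gives $M=A$ w.h.p. By (19), $\Pi M=p\lambda\sigma\sigma^{\mathsf T}+o(\Delta)$.

*Proof of (ii).* Here $m\to\infty$, so Lemma 1(c) and Bernstein's inequality give $\|X^{\mathsf T}\sigma\|^2\ge cnm$ w.h.p. By (19),

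$$\Pi M=p\lambda\sigma(X^{\mathsf T}\sigma)^{\mathsf T}+O(\sqrt{n\Delta})+o(\Delta\sqrt m).$$

The first term has norm at least $c\Delta\sqrt m$, and $\sqrt{n\Delta}=o(\Delta\sqrt m)$.

In both cases, $\Pi M$ is a rank-one matrix with left singular vector $\sigma/\sqrt n$, plus an error of smaller order. Its top left singular vector is thus $\pm\sigma/\sqrt n+o(1)$ in Euclidean norm, so only $o(n)$ signs are wrong. ∎

### D. Proof of Proposition 1

All estimates below hold w.h.p. Let $F=f(B)$. For a unit vector $\mathbf t$, the norm $\|(X-F)\mathbf t\|$ has mean $O(\sqrt{n\log n/\Delta})$ and is $C$-Lipschitz in $B$. By (4) and a net, $\|X-F\|=o(\sqrt n)$. Hence all singular values of $X$ are of order $\sqrt n$.

Let $P=XX^\dagger$ and $E=[\mathbf 1\ \ \sigma]/\sqrt n$. By Lemma 1(c) and the law of large numbers, both eigenvalues of $E^{\mathsf T}XX^{\mathsf T}E$ are of order $m$. So both eigenvalues of $E^{\mathsf T}PE$ are of order $m/n$.

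Put $N=np\,PE\operatorname{diag}(1,\lambda)$. Its singular values are of order $\varrho:=\Delta\sqrt{m/n}=\omega(\sqrt\Delta)$, and $\|E^{\mathsf T}N\|=o(\varrho)$. By (19), the matrix used by the algorithm is

$$\tfrac12(AP+PA)=\tfrac12(EN^{\mathsf T}+NE^{\mathsf T})+o(\varrho).$$

Its two largest eigenvalues are half the singular values of $N$, up to $o(\varrho)$.

Let $\mathbf v$ be a unit eigenvector for the second largest eigenvalue $\lambda_2$. Then $\mathbf v=\mathbf v_1+\mathbf v_2+o(1)$, where

$$\mathbf v_1=EN^{\mathsf T}\mathbf v/(2\lambda_2),\qquad\mathbf v_2=NE^{\mathsf T}\mathbf v/(2\lambda_2).$$

These vectors are asymptotically orthogonal, and $\mathbf v\cdot\mathbf v_1=\mathbf v\cdot\mathbf v_2$. So each has squared norm $1/2+o(1)$. It follows that $\|\sqrt n\,\mathbf v_1\|_\infty\le2$, and that $\sqrt n\,\mathbf v_2=F\mathbf t+o(\sqrt n)$ in Euclidean norm for some $\mathbf t$ with $c\le\|\mathbf t\|\le C$.

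For each fixed $\mathbf t$ in this range, $\mathbf t\cdot F_j$ is symmetric. Since $|b|/d\le|f(b)|\le C|b|$, its moment generating function at $s$ lies between $e^{cs^2}$ and $e^{Cs^2}$. The Paley–Zygmund inequality, with a large constant $s$, gives

$$\mathbb P\{\mathbf t\cdot F_j>3\}=\mathbb P\{\mathbf t\cdot F_j<-3\}\ge c.$$

Halfspaces in $\mathbb R^m$ have VC dimension $m+1=o(n)$. The corresponding empirical frequencies in each community are therefore at least $c/2$, uniformly in $\mathbf t$.

Thus each community contains at least $cn$ positive and $cn$ negative entries of $\mathbf v$. In one dimension, $2$-means splits the entries at a threshold. Any threshold places at least $cn$ agents of each community in the same cluster, so at least $cn$ agents are misclassified. ∎
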